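# Sharp limits to estimating the distribution of general model averaging estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averages of least squares estimators from finitely many, not necessarily nested, regression models are considered. For a class of weights that includes exponential weights and nested Mallows weights, the parameter values near which the estimator's distribution can be estimated uniformly consistently are determined exactly. Near all other values, and at every argument of the distribution function, the minimax probability of an error larger than $\delta$ is shown to lie between $1-K\delta$ and $1-\delta$. An impossibility result for arbitrary weights and scalar targets is also obtained.

*AMS subject classifications:* primary 62F10, 62F12; secondary 62C20, 62J05, 62J07.
*Keywords and phrases:* model averaging, exponential weights, Mallows criterion, estimation of distribution, minimax lower bound.

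## 1. Introduction

Combining least squares estimators from several models with data-dependent weights is a standard alternative to selecting one model; see Buckland et al. [1], Leung and Barron [8], and Hansen [2]. The case for these procedures rests on their risk. Inference requires their distribution, which depends on the unknown regression parameter. For the estimator of [8], Pötscher [10, Theorem 13] proved that the cumulative distribution function (cdf) cannot be estimated uniformly consistently over certain balls of radius $\rho_0/\sqrt n$. The worst-case probability of an error larger than a small $\delta$ tends to one for consistent estimators. For arbitrary estimators it is asymptotically at least $1/2$ as $\delta\to0$. That theorem assumes a known variance and two candidate models that differ by a single regressor, which must be asymptotically orthogonal to the others. It is anticipated in [10] that the phenomenon is more general.

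We remove all of these assumptions and sharpen the conclusion. Theorem 5 allows any finite family of submodels of the unrestricted model, any positive definite limit of $X'X/n$, an estimated variance, any linear function of the estimator, and a general class of weights. It gives a necessary and sufficient condition for impossibility, raises the bound $1/2$ to $1$, and finds the exact order in $\delta$ at which this bound is approached. For the weights of [8] it holds for every $\rho_0>0$. Theorem 7 shows that, with many doubtful regressors, the best estimator can be only exponentially little better than a blind guess. Theorem 8 treats arbitrary weights when the target is scalar.

The main task is to show that the limiting cdf at a *given* argument varies with the local parameter. In [10] the cdf factorizes and a univariate monotonicity argument applies. In general, averaging moves probability into an orthant through some faces and out through others, and one must rule out that these movements cancel. This is done in Theorem 4 and Lemma 11.

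The method of deriving impossibility from contiguity and oscillation of the estimand is due to Leeb and Pötscher [4]. They treat post-model-selection estimators in [5, 6]. The correlation condition in [6], and the reduction to a comparison of two models, have counterparts in our Section 3. Related bounds for thresholding and Lasso-type estimators are in [11, 12]. We also use two classical devices: the completeness argument from the theory of similar tests [7, Section 4.3], and the reduction of estimation to a decision among several hypotheses.

Limiting distributions of averaging estimators under local alternatives are derived by Hjort and Claeskens [3] and Liu [9], and our preparatory Proposition 3 is of this type. Liu also observes that such limits cannot be approximated by simulation. We know of no lower bound over all estimators of the cdf of such an averaging estimator other than the one in [10].

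## 2. The averaging estimators and their finite-sample distribution

Let
$$Y=X\beta+u,\qquad u\sim N(0,\sigma^2I_n),$$
with a non-stochastic $n\times k$ matrix $X$ of rank $k$ and $n\ge k+2$. We write $\mathbb P_{n,\beta,\sigma}$ and $\mathbb E_{n,\beta,\sigma}$ for probability and expectation, and keep $\sigma>0$ fixed. The symbol $\hat\sigma^2$ stands either for $\sigma^2$ or for the usual residual variance estimator from the unrestricted model. Both choices are allowed unless stated otherwise. Inequalities between vectors, strict or not, are componentwise.

The candidate models are $\mathbb R^k$ and distinct proper linear subspaces $M_1,\dots,M_J$ of $\mathbb R^k$. Their least squares estimators are $\hat\beta(U)$ and $\hat\beta(1),\dots,\hat\beta(J)$. The averaging estimator is
$$\tilde\beta=\hat\beta(U)+\sum_{j=1}^J\hat\lambda_j\big(\hat\beta(j)-\hat\beta(U)\big),\qquad \hat\lambda_j\ge0,\quad\sum_{j=1}^J\hat\lambda_j\le1. \tag{1}$$
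Except in Theorem 8 and Remark 9, the weights are functions of the lack of fit of the submodels:
$$\hat\lambda_j=\omega_j(\hat R_1,\dots,\hat R_J),\qquad \hat R_j=\|X\hat\beta(U)-X\hat\beta(j)\|^2/\hat\sigma^2. \tag{2}$$
The functions $\omega_j\ge0$ have sum at most one and are defined on
$$\mathcal R=\{r\in[0,\infty]^J: r_i\le r_j\text{ whenever }M_i\supseteq M_j\}.$$
We assume for each $j$:

- **(W1)** $\omega_j$ is continuous on $\mathcal R$.
- **(W2)** $\sup\{\sqrt{r_j}\,\omega_j(r): r\in\mathcal R,\ c\le r_j<\infty\}\to0$ as $c\to\infty$.
- **(W3)** $\omega_j(r)>0$ at the point $r$ with $r_i=0$ if $M_i\supseteq M_j$ and $r_i=\infty$ otherwise.

By (W2), a model that fits very badly has a negligible effect. By (W3), a model that fits perfectly gets some weight when all models not containing it are ruled out.

**Remark 1.** (i) The conditions hold for the *exponential weights*
$$\omega_j(r)=\frac{a_j\exp(-\alpha r_j)}{1+\sum_i a_i\exp(-\alpha r_i)},\qquad \alpha>0,\ a_j>0. \tag{3}$$
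The estimator of [8] with prior weights $\pi_U,\pi_1,\dots,\pi_J>0$ corresponds to $a_j=(\pi_j/\pi_U)\exp(2\alpha(k-\dim M_j))$, with $\alpha$ parameterized as in [10]. Equal prior weights and $\alpha=1/2$ give smoothed AIC weights.

(ii) They also hold for Mallows averaging [2] over nested models $M_1\subset\dots\subset M_J$. Put $d_j=\dim M_j$, $d_{J+1}=k$, and $r_{J+1}=0$. The cumulative weights $\Lambda_j=\omega_1+\dots+\omega_j$ minimize
$$\sum_{j=1}^J\big[(r_j-r_{j+1})\Lambda_j^2-2(d_{j+1}-d_j)\Lambda_j\big]$$
subject to $0\le\Lambda_1\le\dots\le\Lambda_J\le1$. The max-min formula of isotonic regression [14, Section 1.4] gives
$$\Lambda_j=\min\Big\{1,\ \max_{i\le j}\ \min_{j<l\le J+1}\frac{d_l-d_i}{r_i-r_l}\Big\},$$
where division by zero gives $\infty$. The inner minimum is at most $k/r_i\le k/r_j$, and is read as zero if $r_i=\infty$. This yields (W1) and (W2). At the point in (W3) we have $\omega_j=1$.

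Let $A$ be a $p\times k$ matrix of rank $p\ge1$. The object to be estimated is
$$F_{n,\beta,\sigma}(t)=\mathbb P_{n,\beta,\sigma}\big(\sqrt nA(\tilde\beta-\beta)\le t\big),\qquad t\in\mathbb R^p.$$
Theorem 13 in [10] concerns $A=I_k$. Put $B_n=\sigma A(X'X/n)^{-1/2}$, and let $\Pi_{n,j}$ be the orthogonal projection onto the orthogonal complement of $(X'X)^{1/2}M_j$.

**Proposition 2.** *Let $x=\sigma^{-1}(X'X)^{1/2}\hat\beta(U)$ and $Z=x-\sigma^{-1}(X'X)^{1/2}\vartheta$. Under $\mathbb P_{n,\vartheta,\sigma}$, the vector $Z$ is $N(0,I_k)$ and independent of $\hat\sigma$. For any weights in (1),*
$$\sqrt nA(\tilde\beta-\vartheta)=B_n\Big(Z-\sum_j\hat\lambda_j\Pi_{n,j}x\Big),\qquad \hat R_j=\frac{\sigma^2}{\hat\sigma^2}\|\Pi_{n,j}x\|^2. \tag{4}$$

*Proof.* The first claim is standard. Since $\hat\beta(j)$ minimizes $\|(X'X)^{1/2}(\hat\beta(U)-b)\|$ over $b\in M_j$, we have $\sigma^{-1}(X'X)^{1/2}(\hat\beta(U)-\hat\beta(j))=\Pi_{n,j}x$. Substitution gives (4). □

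## 3. Asymptotic behavior

For asymptotic statements we assume
$$X'X/n\to Q,\qquad Q\text{ positive definite}. \tag{5}$$
Then $B_n\to B=\sigma AQ^{-1/2}$. Also $\Pi_{n,j}\to\Pi_j$, the orthogonal projection onto the orthogonal complement of $Q^{1/2}M_j$.

Call $M_j$ *influential* if $B\Pi_j\ne0$, or equivalently if some column of $Q^{-1}A'$ lies outside $M_j$. This says that $A\hat\beta(U)$ and $\hat\beta(U)-\hat\beta(j)$ are asymptotically correlated. Let $\mathcal M$ be the union of the influential models. If $A=I_k$, every $M_j$ is influential.

Fix $t\in\mathbb R^p$. For $\beta,\gamma\in\mathbb R^k$ set
$$\vartheta_n(\gamma)=\beta+\sigma(X'X)^{-1/2}\gamma,\qquad f_{n,\beta}(\gamma)=F_{n,\vartheta_n(\gamma),\sigma}(t).$$
Let $r^\beta(x)\in\mathcal R$ have $j$th component $\|\Pi_jx\|^2$ if $\beta\in M_j$, and $\infty$ otherwise. With $Z\sim N(0,I_k)$, define
$$T_\beta(x)=x-\sum_{j:\,\beta\in M_j}\omega_j(r^\beta(x))\Pi_jx,\qquad f_\beta(\gamma)=\mathbb P\big(BT_\beta(Z+\gamma)\le B\gamma+t\big).$$
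The function $f_\beta$ has the form
$$f(\gamma)=P_\gamma(W\le B\gamma+t), \tag{6}$$
where $W$ is a statistic and the $P_\gamma$ are mutually absolutely continuous probability measures with $\sup_E|P_\gamma(E)-P_{\bar\gamma}(E)|\le\|\gamma-\bar\gamma\|$. So does $f_{n,\beta}$, with $W=\sqrt nA(\tilde\beta-\beta)$ and $B_n$ in place of $B$.

Such functions can have jumps, as happens for Mallows weights. We call $\gamma$ *regular* for $f$ if $P_0(W_i=(B\gamma+t)_i)=0$ for all $i$. We say that $f$ has a *descent* if $f(\gamma+v)<f(\gamma)$ for some $\gamma$ and some $v$ with $Bv>0$. By Lemma 10 in the Appendix, $f$ skips no value along a descent.

**Proposition 3.** *Under (5), $f_{n,\beta}(\gamma)\to f_\beta(\gamma)$ at every $\gamma$ that is regular for $f_\beta$.*

*Proof.* Use (4) with $\vartheta=\vartheta_n(\gamma)$. We may realize the variables on one probability space so that $Z$ does not depend on $n$ and $\hat\sigma\to\sigma$ almost surely. If $\beta\in M_j$, then $\Pi_{n,j}x=\Pi_{n,j}(Z+\gamma)\to\Pi_j(Z+\gamma)$. Otherwise $\hat R_j\to\infty$, and $\hat\lambda_j\Pi_{n,j}x\to0$ by (W2). By (W1), $\sqrt nA(\tilde\beta-\vartheta)$ therefore converges to $B(T_\beta(Z+\gamma)-\gamma)$. Regularity makes $t$ a continuity point of the cdf of this limit. □

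**Theorem 4.** *Let $Q$ be positive definite, $\beta\in\mathcal M$, and $t\in\mathbb R^p$. Then $f_\beta$ has a descent. For the weights (3), $f_\beta$ is moreover non-constant on every open ball.*

*Proof. Step 1*: Let $M_j$ be maximal under inclusion among the influential models containing $\beta$. A real vector space is not a finite union of proper subspaces. Hence there is $\beta^*\in M_j$ that belongs to $M_i$ only if $M_i\supseteq M_j$. We first show that $f_{\beta^*}$ is not identically equal to $q_0=\mathbb P(BZ\le t)$.

Let $V_0=\operatorname{range}(\Pi_j)\cap\ker B$. Let $V$ be the orthogonal complement of $V_0$ in $\operatorname{range}(\Pi_j)$, and $\Pi$ the orthogonal projection onto $V$. Then $V\ne\{0\}$ and $V\cap\ker B=\{0\}$. A model $M_i\supsetneq M_j$ is not influential, so $\operatorname{range}(\Pi_i)\subseteq V_0$. Writing $x_0$ for the projection of $x$ onto $V_0$, we get
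$$BT_{\beta^*}(x)=B\big(x-\ell_{x_0}(\|\Pi x\|)\Pi x\big). \tag{7}$$
Here $\ell_{x_0}(s)=\omega_j(r)$, with $r_j=s^2+\|x_0\|^2$, with $r_i=\|\Pi_ix_0\|^2$ for $M_i\supsetneq M_j$, and with $r_i=\infty$ otherwise. Each $\ell_{x_0}$ is continuous and satisfies $s\ell_{x_0}(s)\to0$ as $s\to\infty$. By (W1) and (W3), $\ell_{x_0}(0)>0$ for all $x_0$ near zero.

Let $D_{x_0}$ be the function $D$ of Lemma 11, formed with $\ell=\ell_{x_0}$. The projection $Z_0$ of $Z$ onto $V_0$ is independent of $(BZ,\Pi Z)$. Thus
$$f_{\beta^*}(\gamma+\gamma_0)-q_0=\mathbb E\,D_{\gamma_0+Z_0}(\gamma),\qquad\gamma\in V,\ \gamma_0\in V_0.$$
Suppose the left side vanishes identically. By completeness of the normal location family on $V_0$ and Fubini's theorem, for almost every $x_0$ the function $D_{x_0}$ vanishes almost everywhere. [If $V_0=\{0\}$, this holds directly for $x_0=0$.] By Lemma 10(a) it then vanishes everywhere. For $x_0$ near zero this contradicts Lemma 11.

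*Step 2*: Choose $\gamma$ with $f_{\beta^*}(\gamma)\ne q_0$. The set $\{v:Bv>0\}$ is open and nonempty, so it contains a $v$ with $\Pi v\ne0$. By (7) and (W2), $f_{\beta^*}(\gamma+hv)\to q_0$ both as $h\to\infty$ and as $h\to-\infty$. Hence $f_{\beta^*}$ has a descent. By Lemma 10(b) it has one with regular endpoints.

Put $w=Q^{1/2}\beta^*$, so that $\Pi_iw=0$ exactly when $M_i\supseteq M_j$. Conditions (W1) and (W2) give $T_\beta(x+mw)-mw\to T_{\beta^*}(x)$ for every $x$ as $m\to\infty$. Consequently $f_\beta(\gamma+mw)\to f_{\beta^*}(\gamma)$ at every regular point $\gamma$ of $f_{\beta^*}$. For large $m$, translating the descent by $mw$ therefore produces a descent of $f_\beta$.

For the weights (3), $f_\beta$ is real analytic by Lemma 12. Being non-constant on $\mathbb R^k$, it is non-constant on every open ball. □

## 4. Estimating the finite-sample distribution: sharp impossibility results

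An estimator $\hat F_n(t)$ may be any real-valued measurable function of the data. In the lower bounds it may also depend on $\sigma$ and on independent randomization, so resampling methods are included. For given $\beta$ and $t$, the local minimax error probability is
$$e_n(\delta,\rho)=\inf_{\hat F_n(t)}\ \sup_{\|\vartheta-\beta\|<\rho/\sqrt n}\mathbb P_{n,\vartheta,\sigma}\big(|\hat F_n(t)-F_{n,\vartheta,\sigma}(t)|>\delta\big).$$

A benchmark is the *blind guess*. With $N_\delta=\lceil1/(2\delta)\rceil$, it picks one of $\delta,3\delta,\dots,(2N_\delta-1)\delta$ with equal probabilities. [This needs no external randomization, since the direction of the residual vector has a non-atomic distribution free of parameters.] At every parameter value its error probability is at most $1-1/N_\delta$, which is at most $1-\delta$ if $\delta\le1/2$.

**Theorem 5.** *Suppose (5) and (W1)–(W3) hold.*

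1. *For every $t\in\mathbb R^p$ there are positive finite constants $\rho_0$ and $K$ such that the following is true for every $\beta\in\mathcal M$. For all sufficiently large $n$,*
$$1-K\delta\le e_n(\delta,\rho_0)\le1-\delta\qquad\text{for all }0<\delta\le1/2. \tag{8}$$
*In particular,*
$$\sup_{\delta>0}\ \liminf_{n\to\infty}e_n(\delta,\rho_0)=1. \tag{9}$$
*Furthermore, if $\hat F_n(t)-F_{n,\beta,\sigma}(t)\to0$ in $\mathbb P_{n,\beta,\sigma}$-probability, then with $\delta_0=1/(2K)$,*
$$\sup_{\|\vartheta-\beta\|<\rho_0/\sqrt n}\mathbb P_{n,\vartheta,\sigma}\big(|\hat F_n(t)-F_{n,\vartheta,\sigma}(t)|>\delta_0\big)\to1. \tag{10}$$

2. *For the weights (3), Part 1 holds for every $\rho_0>0$, with $K$ depending on $\rho_0$.*

3. *Let $\hat\Phi_n$ be the cdf of $N(0,\hat\sigma^2A(X'X/n)^{-1}A')$. If the sets $\Theta_n\subseteq\mathbb R^k$ satisfy $\sqrt n\operatorname{dist}(\Theta_n,\mathcal M)\to\infty$, or if $\mathcal M$ is empty, then for every $\delta>0$*
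$$\sup_{\vartheta\in\Theta_n}\mathbb P_{n,\vartheta,\sigma}\Big(\sup_t|\hat\Phi_n(t)-F_{n,\vartheta,\sigma}(t)|>\delta\Big)\to0.$$

*Hence, whatever the value of $t$, uniformly consistent estimation on a neighborhood of $\beta$ is possible if and only if $\beta\notin\mathcal M$.*

*Proof. Step 1*: By Theorem 4 and Lemma 10(b), $f_\beta$ has a descent with regular endpoints $\gamma$ and $\gamma+v$. Put $\Delta=(f_\beta(\gamma)-f_\beta(\gamma+v))/2$, and choose
$$\rho_0>\sigma\max\{\|Q^{-1/2}\gamma\|,\|Q^{-1/2}(\gamma+v)\|\}.$$
For large $n$, the map $\vartheta_n$ sends the segment from $\gamma$ to $\gamma+v$ into the ball $\|\vartheta-\beta\|<\rho_0/\sqrt n$. For large $n$ we also have $B_nv>0$ and, by Proposition 3, $f_{n,\beta}(\gamma)-f_{n,\beta}(\gamma+v)\ge\Delta$.

By Lemma 10(c), the values of $f_{n,\beta}$ on the segment cover a closed interval of length $\Delta$. Lemma 13 now gives the lower bound in (8) with
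$$K=2\big(1+\|v\|/\sqrt{2\pi}\big)/\Delta.$$
The blind guess gives the upper bound.

*Step 2*: For large $n$, one of the two endpoints, say $\gamma_n$, satisfies $|f_{n,\beta}(\gamma_n)-f_{n,\beta}(0)|\ge\Delta/2$. For any event $E$, the Cauchy–Schwarz inequality gives
$$\mathbb P_{n,\vartheta_n(\gamma_n),\sigma}(E)\le\exp(\|\gamma_n\|^2/2)\,\mathbb P_{n,\beta,\sigma}(E)^{1/2}.$$
An estimator that is consistent at $\beta$ therefore satisfies $|\hat F_n(t)-f_{n,\beta}(0)|\le\Delta/8$ with probability tending to one under $\vartheta_n(\gamma_n)$. On this event its error exceeds $\Delta/4\ge\delta_0$, which proves (10).

The function $f_\beta$ depends on $\beta$ only through the set of models containing $\beta$. Taking the largest of finitely many values of $\rho_0$ and $K$ makes them independent of $\beta$.

*Step 3*: Consider the weights (3). Given $\hat\sigma$, the estimator $\tilde\beta$ is the image of $\hat\beta(U)$ under a diffeomorphism, by Lemma 12 applied to the projections $\Pi_{n,j}$. It therefore has a density, and $f_{n,\beta}$ is continuous by Lemma 10(a). Similarly, all points are regular for $f_\beta$. Theorem 4 supplies two points arbitrarily close to zero at which $f_\beta$ differs. Steps 1 and 2 apply to these points, with the intermediate value theorem in place of Lemma 10(c). This proves Part 2.

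*Step 4*: Take any sequence of parameters in $\Theta_n$ and consider (4). By (W2),
$$\hat\lambda_j\|\Pi_{n,j}x\|=(\hat\sigma/\sigma)\hat R_j^{1/2}\,\omega_j(\hat R_1,\dots,\hat R_J)$$
is bounded in probability. If $M_j$ is influential, it tends to zero in probability because $\hat R_j\to\infty$ in probability. If $M_j$ is not influential, then $B_n\Pi_{n,j}\to0$. Thus the distribution of $\sqrt nA(\tilde\beta-\vartheta)$ converges to $N(0,BB')$ along the sequence. By Pólya's theorem the cdfs converge uniformly in $t$. Since $\hat\Phi_n$ converges uniformly in probability to the same limit, Part 3 follows. □

**Remark 6.** (i) Theorem 13 in [10] is contained in the special case of Part 1 with $J=1$, $\dim M_1=k-1$, block-diagonal $Q$, $A=I_k$, $\hat\sigma=\sigma$, and the weights of [8]. Even in that case, (8), (9), and Part 2 go beyond it.

(ii) If $\hat\sigma=\sigma$, then (4) shows that $F_{n,\vartheta,\sigma}(t)=f_0(\sigma^{-1}(X'X)^{1/2}\vartheta)$ exactly, where $f_0$ is computed with $X'X/n$ in place of $Q$. Suppose some model is influential for this matrix. Theorem 4 and Lemmata 10 and 13 then give a lower bound $1-K\delta$ at each fixed sample size, over a suitable ball. For the weights (3), any ball will do.

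The constant $K$ above is not explicit. With many doubtful regressors, however, the minimax error probability can be evaluated up to an exponentially small term. Consider the two-model estimator of [10]. Here $\hat\sigma=\sigma$, the model $M_1$ sets the last $k_2$ coefficients to zero, and
$$\hat\lambda_1=[1+\exp(\alpha(\hat R_1-2k_2))]^{-1}.$$
Let the row vector $A$ involve only the last $k_2$ coefficients, and scale it so that $\sqrt nA\hat\beta(U)$ has unit variance.

**Theorem 7.** *Fix $\alpha>0$, $t\in\mathbb R$, and $0<\delta<1/2$. There is $k^*$, depending only on these numbers, such that for all $k_2\ge k^*$, all $n\ge k+2$, all designs $X$, and all $\beta\in M_1$,*
$$1-\frac{1+\varepsilon}{N_\delta}\le\inf_{\hat F_n(t)}\ \sup_{\|X(\vartheta-\beta)\|\le\sigma(|t|+1)}\mathbb P_{n,\vartheta,\sigma}\big(|\hat F_n(t)-F_{n,\vartheta,\sigma}(t)|>\delta\big)\le1-\frac1{N_\delta},$$
*where $\varepsilon=2\sqrt{k_2}\exp(-\alpha k_2/2)$.*

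*Proof.* The upper bound comes from the blind guess. For the lower bound, take $k_2$ so large that $\varepsilon\le1$. Since $A$ vanishes on $M_1$, the unit vector $b=B_n'$ lies in the range of $\Pi_{n,1}$. For $|h|\le\varepsilon$ put $\gamma=(h-t)b$ and $x_1=\Pi_{n,1}Z+\gamma$. Then $\|X(\vartheta_n(\gamma)-\beta)\|\le\sigma(|t|+1)$, and (4) gives
$$f_{n,\beta}(\gamma)=\mathbb P\big((1-\hat\lambda_1)b'x_1\le h\big),\qquad1-\hat\lambda_1\le\exp\big(\alpha(\|x_1\|^2-2k_2)\big).$$
If $\|x_1\|^2\le3k_2/2$, then $|(1-\hat\lambda_1)b'x_1|<\varepsilon$. The complementary event has probability at most
$$\eta=\mathbb P\Big(\sqrt{\chi^2_{k_2}}+|t|+1>\sqrt{3k_2/2}\Big),$$
which tends to zero as $k_2\to\infty$.

Thus $f_{n,\beta}$ is at most $\eta$ at $h=-\varepsilon$ and at least $1-\eta$ at $h=\varepsilon$. It is continuous, as shown in Step 3 above. For large $k_2$ we have $\lceil(1-2\eta)/(2\delta)\rceil=N_\delta$, and Lemma 13 with $L=2\varepsilon$ completes the proof. □

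We finally drop (2) and (W1)–(W3), and let the weights in (1) be arbitrary measurable functions of the data and of $n$. Suppose $p=1$. Let $\hat\Lambda$ be the total weight of the influential models. Let $E_n$ be the event that the differences $A(\hat\beta(U)-\hat\beta(j))$ for the influential models are all positive or all negative.

**Theorem 8.** *Suppose (5) holds, $p=1$, $\beta\in\bigcap_jM_j$, and*
$$\liminf_{n\to\infty}\mathbb E_{n,\beta,\sigma}\big(\hat\Lambda\mathbf 1_{E_n}\big)>0. \tag{11}$$
*Then for every $t\in\mathbb R$ there are $\rho_0,\delta_0>0$ such that (10) holds for each estimator that is consistent at $\beta$, and*
$$\sup_{\delta>0}\ \liminf_{n\to\infty}e_n(\delta,\rho_0)\ge1/2. \tag{12}$$
*If the distribution of $A\tilde\beta$ has no atoms for large $n$, then (8), for some $K$, and (9) hold as well.*

*Proof. Step 1*: We show that, for some $m$, the oscillation of $f_{n,\beta}$ on $\{\|\gamma\|\le m\}$ has a positive limit inferior. Suppose not. A diagonal argument then gives a subsequence along which $f_{n,\beta}(\gamma)$ converges to the same number $q$ for all $\gamma$.

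Put $x_n=\sigma^{-1}(X'X)^{1/2}(\hat\beta(U)-\beta)$. Along a further subsequence, $(x_n,\hat\lambda)$ converges in distribution under $\beta$ to some $(x,\lambda)$ with law $P_0$. The likelihood ratio of $\vartheta_n(\gamma)$ to $\beta$ is $\exp(\gamma'x_n-\|\gamma\|^2/2)$, which is uniformly integrable. Under $\vartheta_n(\gamma)$ the limit law is therefore $P_\gamma$, where $dP_\gamma/dP_0=\exp(\gamma'x-\|\gamma\|^2/2)$.

Write $z=Bx$, and let $y$ be the orthogonal projection of $x$ onto $\ker B$. For an influential model we have $B\Pi_jx=\kappa_j(z-c_j)$, where $\kappa_j=B\Pi_jB'/BB'\in(0,1]$ and $c_j$ is a linear function of $y$. From here on $j$ ranges over the influential models. By (4), $\sqrt nA(\tilde\beta-\beta)$ converges in distribution to
$$W=z-\sum_j\lambda_j\kappa_j(z-c_j),$$
a convex combination of $z$ and the $c_j$.

Let $s$ not be an atom of $W$. Then $P_\gamma(W\le s)=q$ for all $\gamma$ with $B\gamma=s-t$. On this hyperplane $y$ is sufficient, complete, and independent of $z$. With $q_0=\mathbb P(BZ\le t)$, it follows that almost surely
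$$P_\gamma(W\le s\mid y)=q,\qquad P_\gamma(z\le s\mid y)=q_0.$$
On $\{\max_jc_j\le s\}$, the inequality $z\le s$ implies $W\le s$. This set has positive probability for $s>0$, so $q\ge q_0$. On $\{\min_jc_j>s\}$, the inequality $z>s$ implies $W>s$. This set has positive probability for $s<0$, so $q\le q_0$.

Hence $q=q_0$, and for every non-atom $s$ both implications are almost surely equivalences. Letting $s$ run through a countable dense set of non-atoms shows that the events
$$\{\max(W,\max_jc_j)<z\}\quad\text{and}\quad\{\min(W,\min_jc_j)>z\}$$
are null. Their union is the event that $\sum_j\lambda_j>0$ and that the $B\Pi_jx$ all have the same strict sign. Each $B\Pi_jx$ is almost surely nonzero, so the expectation in (11) tends to zero along the subsequence. This is a contradiction.

*Step 2*: There is thus $\Delta>0$ such that, for large $n$, the values of $f_{n,\beta}$ at two points of $\{\|\gamma\|\le m\}$ differ by at least $\Delta$. Choose $\rho_0>\sigma m\|Q^{-1/2}\|$, with the operator norm. Step 2 in the proof of Theorem 5 gives (10) with $\delta_0=\Delta/4$.

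Divide the segment between the two points into $N$ equal pieces. One piece has endpoint values differing by at least $\Delta/N$. Lemma 13 with two points gives
$$e_n(\delta,\rho_0)\ge\frac12-\frac{m}{N\sqrt{2\pi}}\qquad\text{for }\delta<\frac{\Delta}{2N}.$$
Since $N$ is arbitrary, (12) follows. If there are no atoms, $f_{n,\beta}$ is continuous, and Lemma 13 applied to the whole segment gives (8). □

**Remark 9.** (i) For $J=1$, condition (11) is also necessary. If it fails, then either $M_1$ is not influential or $\hat\lambda_1\to0$ in probability along a subsequence. By (4) and contiguity, $\hat\Phi_n$ is then uniformly consistent on every ball $\|\vartheta-\beta\|<\rho/\sqrt n$, at least along that subsequence.

(ii) The constant in (12) cannot be raised when atoms are allowed. If $\hat\lambda_1\equiv1$ and $A$ vanishes on $M_1$, the estimand takes only the values zero and one, and a coin toss has error probability at most $1/2$.

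## Appendix A: Auxiliary results

**Lemma 10.** *Let $f$ be as in (6), with $B$ of rank $p$.*

*(a) $f$ is continuous at regular points. At any point $\gamma$, $f(\bar\gamma)\to f(\gamma)$ as $\bar\gamma\to\gamma$ subject to $B\bar\gamma\ge B\gamma$. If $f$ equals a constant almost everywhere, it does so everywhere.*

*(b) If $f$ has a descent, it has one with regular endpoints.*

*(c) If $Bv>0$ and $f(\gamma+v)<f(\gamma)$, then $f$ takes every intermediate value on the segment from $\gamma$ to $\gamma+v$.*

*Proof.* We have
$$|f(\bar\gamma)-P_\gamma(W\le B\bar\gamma+t)|\le\|\bar\gamma-\gamma\|. \tag{13}$$
The first two claims in (a) thus follow from the continuity properties of a cdf. The third follows because $\gamma$ is in the closure of the open set $\{\bar\gamma:B\bar\gamma>B\gamma\}$.

For (b), note that a line with direction $v$, where $Bv>0$, contains only countably many irregular points. Shift both endpoints by $hv$ for a suitable small $h>0$, and use (a).

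For (c), put $g(h)=f(\gamma+hv)$. By (13), $g(h)+h\|v\|$ is nondecreasing. Given $g(1)<c<g(0)$, let $h_0=\sup\{h\in[0,1]:g(h)\ge c\}$. Approaching $h_0$ from within this set gives $g(h_0)\ge c$, so $h_0<1$. Approaching it from the right gives $g(h_0)\le c$. □

The next proof uses Prékopa's theorem [13]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Lemma 11.** *Let $B$ be a $p\times k$ matrix of rank $p$, let $t\in\mathbb R^p$, and put $C=\{z:Bz\le t\}$. Let $V\ne\{0\}$ be a subspace with $V\cap\ker B=\{0\}$, and $\Pi$ the orthogonal projection onto $V$. Let $\ell:[0,\infty)\to[0,1]$ be continuous, with $\ell(0)>0$ and $s\ell(s)\to0$ as $s\to\infty$. Then*
$$D(\gamma)=\mathbb P\big(Z-\ell(\|\Pi(Z+\gamma)\|)\,\Pi(Z+\gamma)\in C\big)-\mathbb P(Z\in C),$$
*which depends only on $\Pi\gamma$, does not vanish identically.*

*Proof.* We abbreviate $\ell(\|x\|)$ to $\ell$.

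*Step 1*: Suppose that no nonzero $v\in V$ satisfies $Bv\ge0$. For $y\in V$ let $H(y)=\mathbb P((I-\Pi)Z+y\in C)$. Then, for $\gamma\in V$ and $x=\gamma+\Pi Z$,
$$D(\gamma)=\mathbb E\big[H((1-\ell)x-\gamma)-H(x-\gamma)\big]. \tag{14}$$
The function $H$ is log-concave, upper semicontinuous, and not identically zero. By the present supposition and compactness, $\max_i(By)_i\ge c\|y\|$ on $V$ for some $c>0$. So $H$ vanishes at infinity, and its maximizers form a nonempty compact set.

Choose $z$ with $Bz<0$ and $\Pi z\ne0$. Let $y_0$ be a maximizer of $H$ for which $z'y_0$ is largest. The set
$$O=\{w\in V:\ z'w>0,\ B((I-\Pi)z+w)<0\}$$
is open in $V$ and contains $\Pi z$. For $w\in O$ and $s>0$ we have $H(y_0+sw)<H(y_0)$, by the choice of $y_0$. Also
$$H(y_0+sw)\ge\mathbb P\big((I-\Pi)(Z-sz)+y_0\in C\big)>0,$$
since $H(y_0)>0$ and translates of the law of $Z$ have the same null sets. Log-concavity now shows that $s\mapsto H(y_0+sw)$ is strictly decreasing on $[0,\infty)$.

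Take $\gamma=-y_0$ in (14). The integrand is nonnegative, because $H$ is nonincreasing along rays from $y_0$. It is positive for all sufficiently small $x$ in the open cone generated by $O$. Hence $D(-y_0)>0$.

*Step 2*: For the rest of the proof let $v\in V$ be a unit vector with $Bv\ge0$. Note that $Bv\ne0$. Suppose that $D\equiv0$. We first deduce that
$$\int_V e^{b\|x\|}\ell(\|x\|)\,dx<\infty\qquad\text{for every }b>0. \tag{15}$$

Average $D(\gamma)$ over $\gamma\sim N(\mu,\Pi)$, where $\mu\in V$ and $\gamma$ is independent of $Z$. Then $x=\gamma+\Pi Z$ is $N(\mu,2\Pi)$. Given $x=\mu+y$, the vector $Z$ is distributed as $Z^*+y/2$, with $Z^*\sim N(0,I-\Pi/2)$. With $g(y)=\mathbb P(BZ^*\le t+By)$ we obtain
$$0=\int_V\big[g(\ell\mu+\ell y-y/2)-g(-y/2)\big]e^{-\|y\|^2/4}\,dy,\qquad\ell=\ell(\|\mu+y\|). \tag{16}$$
The function $g$ is smooth and Lipschitz. Its derivative in direction $v$ is everywhere positive, since a nondegenerate normal cdf has positive partial derivatives.

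Take $\mu=sv$ with $s\ge2$. Deleting the term $\ell y$ changes the bracket in (16) by at most a constant times $\ell\|y\|$. The remaining difference $g(\ell sv-y/2)-g(-y/2)$ is nonnegative for all $y$. For $\|y\|\le1$, the product $\ell s$ is bounded uniformly in $s$, so this difference is at least a positive constant times $\ell s$. Put $m(\mu)=\int_{y\in V,\|y\|\le1}\ell(\|\mu+y\|)\,dy$. We have shown the first inequality in
$$\|\mu\|\,m(\mu)\le c_1\int_V\ell(\|\mu+y\|)\,\|y\|e^{-\|y\|^2/4}\,dy\le c_2\int_Vm(\mu+y)e^{-\|y\|^2/8}\,dy. \tag{17}$$
The second follows from Fubini's theorem, because $\|y\|e^{-\|y\|^2/4}$ is at most a constant times $e^{-(\|y\|+1)^2/8}$. All terms in (17) depend on $\mu$ only through $\|\mu\|$. So (17) holds for every $\mu\in V$ with $\|\mu\|\ge2$.

Fix $b>0$, and let $S_N=\sup_\mu m(\mu)e^{b\min(\|\mu\|,N)}$. This is finite because $m$ is bounded. From (17),
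$$m(\mu)e^{b\min(\|\mu\|,N)}\le\frac{c_2S_N}{\|\mu\|}\int_Ve^{b\|y\|-\|y\|^2/8}\,dy\le\frac{S_N}2$$
whenever $\|\mu\|\ge s_b$, for some $s_b$ not depending on $N$. Hence $S_N\le e^{bs_b}\sup m$. Letting $N\to\infty$ gives $m(\mu)=O(e^{-b\|\mu\|})$ for every $b$. Another application of Fubini's theorem gives (15).

*Step 3*: Let $G(y)=\mathbb P(Z-y\in C)$, which is smooth, positive, and log-concave. For $\xi\in V$, integrate $e^{\xi'\gamma}D(\gamma)$ over $V$ and substitute $x=\gamma+\Pi Z$. The standard normal density $\phi$ satisfies $e^{-\xi'z}\phi(z)=e^{\|\xi\|^2/2}\phi(z+\xi)$, so we obtain
$$\int_Ve^{\xi'x}\big[G(\xi+\ell x)-G(\xi)\big]\,dx=0. \tag{18}$$
The interchange of integrals is justified by (15) and the bound
$$\mathbb E\big|\mathbf 1_C(Z-\xi-\ell x)-\mathbf 1_C(Z-\xi)\big|\le p\,\ell\|x\|,$$
which follows by considering the $p$ inequalities defining $C$ separately.

Now let $\xi$ minimize $G$ on the sphere of radius $s$ in $V$. Then $\Pi\nabla\log G(\xi)=-\kappa\xi$ for a real number $\kappa$. We claim that for large $s$
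$$c_3\le\kappa\le1+c_4/s, \tag{19}$$
with constants $c_3>0$ and $c_4\ge0$.

For the lower bound, concavity gives $\log G(0)\le\log G(\xi)+\kappa s^2$. Since $Bv$ has a positive component, $G(\xi)\le G(-sv)\le e^{-cs^2}$ for some $c>0$ and all large $s$. For the upper bound, the function
$$\psi(y)=\log G(y)+\|y\|^2/2=\log\int_Ce^{-y'z}\phi(z)\,dz$$
is convex. Hence $\kappa s^2=s^2-\xi'\nabla\psi(\xi)\le s^2+s\|\nabla\psi(0)\|$. This proves (19).

Log-concavity also gives $G(\xi+\ell x)\le G(\xi)e^{-\kappa\ell\xi'x}$ for $x\in V$. So (18) implies
$$0\le\int_V\big[e^{(1-\kappa\ell)\xi'x}-e^{\xi'x}\big]\,dx. \tag{20}$$
On $\{\xi'x<0\}$ the integrand is at most
$$\kappa\ell|\xi'x|e^{(\kappa\ell-1)|\xi'x|}\le\kappa s\,\ell\|x\|e^{c_4\|x\|}.$$
By (15) and (19), this region contributes at most $O(s)$.

On $\{\xi'x\ge0\}$ the integrand is nonpositive. Choose $\varepsilon>0$ with $\ell\ge\varepsilon$ on $[0,2\varepsilon]$. The set $\{x\in V:\|x\|\le2\varepsilon,\ \xi'x\ge\varepsilon s\}$ has a positive volume that does not depend on $s$. On it the integrand is at most $-e^{\varepsilon s}(1-e^{-c_3\varepsilon^2s})$. The integral in (20) therefore tends to $-\infty$ as $s\to\infty$, a contradiction. □

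**Lemma 12.** *Let $\Pi_1,\dots,\Pi_J$ be any orthogonal projections in $\mathbb R^k$. Let $w_j(x)$ be the weight (3) evaluated at $r_i=x'\Pi_ix$, and put $T(x)=x-\sum_jw_j(x)\Pi_jx$. Then $T$ is a diffeomorphism of $\mathbb R^k$. For every Borel set $C$, the function $\gamma\mapsto\mathbb P(T(Z+\gamma)-\gamma\in C)$ is real analytic.*

*Proof.* With $s(x)=x-T(x)$, the Jacobian matrix of $T$ is
$$DT=I-\sum_jw_j\Pi_j+2\alpha\Big(\sum_jw_j\Pi_jxx'\Pi_j-ss'\Big).$$
The term in parentheses is a covariance matrix. So $DT$ is symmetric, with eigenvalues at least $1-\sum_jw_j\ge(1+\sum_ja_j)^{-1}$. Thus $T$ is an injective and proper local diffeomorphism, and hence a diffeomorphism of $\mathbb R^k$. Let $S$ be its inverse.

On the complex tube $\{\|\operatorname{Im}z\|<1\}$ we have $|e^{-\alpha z'\Pi_jz}|\le e^\alpha e^{-\alpha\|\Pi_j\operatorname{Re}z\|^2}$. So both $e^{-\alpha z'\Pi_jz}$ and $e^{-\alpha z'\Pi_jz}\Pi_jz$ are bounded there. The denominator in (3) consequently has a bounded gradient. Being at least one on $\mathbb R^k$, it has modulus at least $1/2$ on a thinner tube. Hence $s$ is holomorphic and bounded on a tube. By Cauchy's estimates, its first two derivatives are bounded on a still thinner one.

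Since $(DT)^{-1}$ is bounded on $\mathbb R^k$, the holomorphic inverse function theorem applies at all real points with the same radius and bounds. The local inverses agree with $S$ at real arguments, and therefore with each other. So $S$ extends holomorphically to a tube on which $S(z)-z$ and $DS(z)$ are bounded. Now
$$\mathbb P(T(Z+\gamma)-\gamma\in C)=\int_C\phi\big(S(y+\gamma)-\gamma\big)\det DS(y+\gamma)\,dy.$$
For $\gamma$ in that tube, $S(y+\gamma)-\gamma-y$ is uniformly bounded. The integrand is thus holomorphic in $\gamma$ and dominated by a constant times $e^{-\|y\|^2/4}$, so the integral is holomorphic. □

**Lemma 13.** *Suppose a segment of length $L$ contains points $\gamma_1,\dots,\gamma_N$ at which the values of $f_{n,\beta}$ differ pairwise by more than $2\delta$. Then every estimator satisfies*
$$\max_i\mathbb P_{n,\vartheta_n(\gamma_i),\sigma}\big(|\hat F_n(t)-f_{n,\beta}(\gamma_i)|>\delta\big)\ge1-\frac{1+L/\sqrt{2\pi}}N.$$
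*If the values of $f_{n,\beta}$ on the segment cover a closed interval of length $\Delta>0$, one can take $N=\lceil\Delta/(2\delta)\rceil$.*

*Proof.* The events $\{|\hat F_n(t)-f_{n,\beta}(\gamma_i)|\le\delta\}$ are disjoint. The sum of their probabilities, each under its own parameter, is therefore at most the integral of the maximum of the $N$ densities of $Y/\sigma$. The same holds with independent randomization.

These densities are normal with identity covariance matrix, and their means lie on a segment of length $L$. After the directions orthogonal to that segment are integrated out, the integral is at most
$$\int_{\mathbb R}\ \sup_{0\le h\le L}(2\pi)^{-1/2}e^{-(z-h)^2/2}\,dz=1+L/\sqrt{2\pi}.$$
This proves the inequality. The last claim follows from $2\delta(\lceil\Delta/(2\delta)\rceil-1)<\Delta$. □
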